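\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cv}{\mathrm{CV}}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Haus}{\mathcal{H}^{n-1}}

\title{Antithetic Cross-Validation beyond Weak Differentiability}
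\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Antithetic cross-validation estimates prediction error by refitting a model on $K$ perturbed copies of Gaussian data. The perturbations have relative variance $\alpha$ and sum to zero. Liu, Panigrahi and Soloff showed that the variance they cause stays bounded as $\alpha\to0$ when the prediction function has a square-integrable weak derivative. We determine this reducible variance without any smoothness assumption, up to universal constants and a vanishing additive term. It is bounded only if such a derivative exists, and for functions with jumps it is asymptotic to an explicit multiple of $\alpha^{-1/2}$.

We then overcome this barrier by letting a small pilot experiment choose the number of repetitions. For every penalized least squares estimator, convex or not, the new method has bounded reducible variance and uses $O(\log\log(1/\alpha))$ fits on average. A fixed number of folds needs order $\alpha^{-1/2}$ fits in the presence of jumps. The method requires no knowledge of the discontinuities, and its cost is optimal among black-box procedures whose guarantees do not depend on the dimension. For selection rules that report a convex selection event, a bounded expected number of fits suffices.
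\end{abstract}

\section{Introduction}

Many prediction rules choose a model and then fit it. Hard thresholding, best subset selection, stepwise regression and reduced-rank regression are familiar examples. Their fitted values jump when the chosen model changes. Stein's unbiased risk estimate \cite{stein} does not account for these jumps, which can contribute substantially to the prediction error \cite{tibs,mh}.

Randomization gives a way to estimate the error of such rules. One adds a little Gaussian noise to the data, refits, and evaluates the fit on a second, independent perturbation of the same data. The bias vanishes with the amount of added noise, but the Monte Carlo variance may then diverge. Liu, Panigrahi and Soloff \cite{lps} proved that antithetic noise prevents this for weakly differentiable rules. They left open the behavior of the variance outside that class.

In this paper, we answer that question and show that their smoothness condition is necessary for their estimator. We then give a modification that has bounded Monte Carlo variance for all the rules listed above. We begin with the setting, the main results, and their relation to earlier work.

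\section{Framework, contributions, and related work}

\subsection{Overview of the framework}

Let $Y\sim\N(\theta,\sigma^2I_n)$ with $\sigma$ known, and let $g:\R^n\to\R^n$ be a Borel prediction function. The target is $\E\|g(Y)-\widetilde Y\|^2$, where $\widetilde Y$ is an independent copy of $Y$. We call one evaluation of $g$ a \emph{fit}.

Fix $K\ge2$ and $\alpha>0$, and put $\rho=-1/(K-1)$ and $\kappa=K/(K-1)$. Let $\om^{(1)},\dots,\om^{(K)}$ be jointly normal and independent of $Y$, with marginals $\N(0,\sigma^2I_n)$ and cross-covariances $\rho\sigma^2I_n$. Their sum is zero. The estimator of \cite{lps} is
\begin{equation}\label{eq:cv}
\cv_\alpha=\frac1K\sum_{k=1}^K\Big\{\big\|Y-\alpha^{-1/2}\om^{(k)}-g(X^{(k)})\big\|^2-\alpha^{-1}\|\om^{(k)}\|^2\Big\},
\qquad X^{(k)}=Y+\sqrt\alpha\,\om^{(k)}.
\end{equation}
With independent $\om^{(k)}$, the same formula gives the coupled bootstrap $\mathrm{CB}_\alpha$ of \cite{olt}. The bias and the \emph{irreducible variance} $\Var(\E[\cv_\alpha\mid Y])$ depend only on the conditional mean. The rest of the mean squared error (MSE) is the \emph{reducible variance}
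\[
\RV_\alpha=\E\big[\Var(\cv_\alpha\mid Y)\big].
\]
The main theorem of \cite{lps}, their Theorem 4.3, states that for weakly differentiable $g$, under moment conditions,
\begin{equation}\label{eq:V0}
\lim_{\alpha\to0}\RV_\alpha=V_0(g):=\frac{4\sigma^4}{K-1}\,\E\big[\|\nabla g(Y)\|_F^2+\tr(\nabla g(Y)^2)\big].
\end{equation}

Throughout, $\om\sim\N(0,\sigma^2I_n)$ is independent of $Y$, and $X_\beta=Y+\sqrt\beta\,\om$. Our standing condition involves no smoothness.

\begin{assumption}[Moments]\label{as:mom}
There is $\alpha_0>0$ such that $\E\|g(X_{\alpha_0})\|^4<\infty$.
\end{assumption}

\subsection{Highlights of the results}

\begin{enumerate}
\item \textbf{A characterization for every prediction function.} Up to universal constants and a vanishing term, $\RV_\alpha$ is $\sigma^2/(K\alpha)$ times the noise sensitivity of $g$, taken modulo skew-symmetric linear maps. Its limit always exists. It is $V_0(g)$ if $g$ has a square-integrable weak derivative, and $+\infty$ otherwise.

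\item \textbf{Bounded variance for discontinuous estimators.} A data-dependent number of repetitions keeps the reducible variance bounded for every penalized least squares estimator, with no condition on the penalty. The limiting bound depends on $g$ and $n$ only through the degrees of freedom.

\item \textbf{The optimal number of fits.} The expected cost is of order $\log\log(1/\alpha)$. We prove a matching lower bound for all black-box procedures whenever $n\ge\log_2\log_2(1/\alpha)$.
\end{enumerate}

\subsection{Related work and contributions}

The closest work is that of Chattopadhyay, Liu and Panigrahi \cite{clp}. For smooth $g$, they show that the antithetic correlation is necessary for bounded variance, and they compare joint laws of the perturbations. For $g$ with finitely many regular jump boundaries, their Theorem 5.1 gives the upper bound $\RV_\alpha=O(\alpha^{-1/2})$, extending a one-dimensional calculation in \cite{lps}. Their Theorem 5.2 restores boundedness with a control variate. It requires the jump sizes, the boundaries, and Gaussian integrals over the regions they enclose. We keep the jointly normal scheme, obtain two-sided bounds for all $g$ and the exact constant for jumps, and achieve boundedness without that information. The classes covered by our adaptive estimators and by their control variate are not nested, but ours include their example of hard-thresholded ridge regression.

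Our results for fixed $K$ have counterparts in analysis. Bourgain, Brezis and Mironescu \cite{bbm} characterized Sobolev spaces by difference quotients, and Mengesha \cite{mengesha} did so for projected difference quotients of vector fields. Theorem~\ref{thm:two} can be read as a nonlocal version of the Gaussian Korn inequality; see \cite{korn} for the local one. Poliakovsky \cite{pol} showed that suitably normalized squared differences detect exactly the jumps of a function of bounded variation. That phenomenon underlies Theorem~\ref{thm:jump}.

Allocating samples according to a standard deviation goes back to Neyman \cite{neyman}, and choosing a sample size from a pilot to Stein \cite{stein45}. In nested simulation, \cite{bdm,gh} spend extra samples near the known discontinuity of an outer function. In our problem the discontinuities are unknown and lie in the inner integrand, so a pilot can miss them entirely. We control this event by probing at several scales and applying the S-inequality of Lata{\l}a and Oleszkiewicz \cite{lo}. Each probe is a finite-difference divergence estimate of the kind used in \cite{rbu}. The convex potential behind nonconvex least squares is classical, and was used to study degrees of freedom in \cite{hs}.

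The paper proceeds as follows.
\begin{enumerate}
\item Section~\ref{sec:fixed} characterizes the reducible variance for a fixed number of folds.
\item Section~\ref{sec:adapt} introduces the adaptive estimator, bounds its variance and cost, and gives the lower bound.
\item Section~\ref{sec:cells} treats selection rules that need not minimize a penalized criterion.
\item Section~\ref{sec:end} discusses limitations. Complete proofs are in the appendices.
\end{enumerate}

\section{Variance analysis for a fixed number of folds}\label{sec:fixed}

\subsection{Reducible variance and noise sensitivity}

The \emph{noise sensitivity} of a scalar or vector function $f$ is
\[
N_\alpha(f)=\E\big\|f(X_\alpha)-\E[f(X_\alpha)\mid Y]\big\|^2 .
\]
It is half the mean squared distance between two independently perturbed fits. Skew-symmetric linear maps $A$ play a special role, because $\om\cdot A\om=0$. We therefore set
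\[
N^\circ_\alpha(g)=\min_{A^\top=-A}N_\alpha(g-A).
\]
Finally, let $L(y)=\|g(y)-\theta\|^2$ be the loss.

\begin{theorem}[Two-sided bound]\label{thm:two}
Let Assumption~\ref{as:mom} hold. For all $n\ge1$, $K\ge2$ and $0<\alpha\le\min(\alpha_0,1/3)$, there is a number $V_\alpha$ such that
\[
\frac27\,\frac{\sigma^2(1+\alpha)}{K\alpha}\,N_\alpha^\circ(g)\le V_\alpha\le 8\,\frac{\sigma^2(1+\alpha)}{(K-1)\alpha}\,N_\alpha^\circ(g),
\qquad
\big|\RV_\alpha^{1/2}-V_\alpha^{1/2}\big|^2\le\frac{N_\alpha(L)}{K-1}.
\]
As $\alpha\to0$, we have $N_\alpha(L)\to0$, $N_\alpha(g)\to0$, and $N_\alpha(g)-N_\alpha^\circ(g)=O(\alpha)$.
\end{theorem}

The proof, in Appendix~\ref{app:two}, gives an exact formula for $V_\alpha$. Because the training and test vectors are independent, the main term of $\cv_\alpha$ does not mix the Hermite degrees of $g$. Each degree splits into two components, and their multipliers do not depend on $n$.

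\subsection{The limit for an arbitrary prediction function}

\begin{theorem}[Reducible variance]\label{thm:limit}
Under Assumption~\ref{as:mom}, for each $K\ge2$,
\[
\lim_{\alpha\to0}\RV_\alpha=
\begin{cases}
V_0(g),&\text{if $g$ is weakly differentiable and }\E\|\nabla g(Y)\|_F^2<\infty,\\
+\infty,&\text{otherwise.}
\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:limit}.

\begin{remark}\label{rem:mom}
Assumption~\ref{as:mom} takes the fourth moment at an inflated variance, as in \cite{clp}. Unlike that paper, we need no inflated moment of $\nabla g$. In \cite{lps}, \eqref{eq:V0} is stated with moments under the law of $Y$ only. This is not quite enough, as an example in Appendix~\ref{app:limit} shows.
\end{remark}

The advantage over the coupled bootstrap found in \cite[Corollary 4.5]{lps} needs no smoothness at all.

\begin{corollary}
Let Assumption~\ref{as:mom} hold and fix $K$. For $0<s\le1$, we have $\RV_\alpha=O(\alpha^{s-1})$ if and only if $N_\alpha(g)=O(\alpha^s)$. Moreover, $\alpha\RV_\alpha\to0$, and $\mathrm{MSE}(\cv_\alpha)-\mathrm{MSE}(\mathrm{CB}_\alpha)\to-\infty$ unless $g(y)=y$ almost everywhere.
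\end{corollary}

\begin{proof}
The claims about $\RV_\alpha$ follow from Theorem~\ref{thm:two}. By Lemma~\ref{lem:cont}, $\sqrt\alpha$ times the $k$th summand of \eqref{eq:cv} tends to $2\om^{(k)}\cdot(g(Y)-Y)$ in $L_2$. Hence $\alpha\,\E\Var(\mathrm{CB}_\alpha\mid Y)\to4\sigma^2\E\|g(Y)-Y\|^2/K$. The two estimators have the same conditional mean, so their MSEs differ only in the reducible variance.
\end{proof}

\subsection{Prediction functions with jumps}

\begin{assumption}[Bounded variation]\label{as:bv}
The distributional derivative $Dg$ is a Radon measure. Both $\sup_{\|y\|\le R}\|g(y)\|$ and $|Dg|(\{\|y\|\le R\})$ are bounded by a polynomial in $R$.
\end{assumption}

This covers every $g$ that is affine on each of finitely many semialgebraic pieces, such as best subset selection. It also allows infinitely many jumps and a singular continuous part. Let $J$ be the jump set of $g$, with unit normal $\nu$ and jump vector $\Delta=g^+-g^-$. Write $\varphi_Y$ for the density of $Y$ and $\Haus$ for Hausdorff measure.

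\begin{theorem}[Exact cost of jumps]\label{thm:jump}
Under Assumption~\ref{as:bv},
\begin{align*}
\lim_{\alpha\to0}\sqrt\alpha\,\RV_\alpha&=\frac{4\sigma^3}{K\sqrt\pi}\int_J\Big\{\sqrt\kappa\,\|\Delta\|^2+\frac K2(\sqrt\kappa-1)(\Delta\cdot\nu)^2\Big\}\varphi_Y\rd\Haus,\\
\lim_{\alpha\to0}\sqrt\alpha\,\Var(\E[\cv_\alpha\mid Y])&=\frac{2\sigma^3}{\sqrt\pi}\int_J(\Delta\cdot\nu)^2\varphi_Y\rd\Haus.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:jump}.

\begin{remark}\label{rem:K}
Suppose that $\Haus(J)>0$. Theorems~\ref{thm:two} and~\ref{thm:jump} with $K=2$ give $N_\alpha^\circ(g)\ge c\sqrt\alpha$ for small $\alpha$. Theorem~\ref{thm:two} then gives $\RV_\alpha\ge c'/(K\sqrt\alpha)$, uniformly in $K$. So $\cv_\alpha$ needs order $\alpha^{-1/2}$ folds to keep its reducible variance bounded.
\end{remark}

\section{The proposed estimator for penalized least squares}\label{sec:adapt}

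The divergence in Theorem~\ref{thm:jump} comes from data within about $\sqrt\alpha$ of a jump, an event whose probability is of order $\sqrt\alpha$. We can afford $\alpha^{-1/2}$ repetitions on this event, provided that we can recognize it. This is possible for the following class.

\begin{assumption}[Penalized least squares]\label{as:pls}
There is a function $\pen:\R^n\to(-\infty,\infty]$, not identically infinite, such that for every $y$ the vector $g(y)$ minimizes $\frac12\|y-\mu\|^2+\pen(\mu)$ over $\mu\in\R^n$.
\end{assumption}

Examples include best subset selection with any design, reduced-rank regression, optimal change-point fits, and projection onto any nonempty closed set. The penalty is not used by our method.

The degrees of freedom at noise level $\beta>0$ are
\[
\df_\beta=\frac{\E[\om\cdot g(X_\beta)]}{\sigma^2\sqrt\beta}=\frac{\E[(X_\beta-\theta)\cdot g(X_\beta)]}{(1+\beta)\sigma^2}.
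\]
By Lemma~\ref{lem:cont}, they tend to the usual quantity $\df=\sigma^{-2}\sum_i\Cov(Y_i,g_i(Y))<\infty$ as $\beta\to0$.

\subsection{Adaptive antithetic randomization}

Fix $\alpha\in(0,1)$ and a budget parameter $\lambda>0$. Define the scales
\begin{equation}\label{eq:scales}
R_0=\alpha^{-1/8},\qquad R_{i+1}=\sqrt{R_i},\qquad i_*=\min\{i:R_i\le2\}.
\end{equation}
Then $i_*=\max\{0,\lceil\log_2\log_2(1/\alpha)\rceil-3\}$ and $\sum_{i<i_*}R_i^{-1}\le1$. There are at most three scales when $\alpha\ge2^{-32}$. The estimator is computed in three steps.

\begin{enumerate}
\item Draw $\xi_1,\dots,\xi_8$ independently from $\N(0,\sigma^2I_n)$. For $0\le i\le i_*$, put $\beta_i=4\alpha R_i^2$ and
\[
\widehat d_i=\frac18\sum_{j=1}^8\frac{\xi_j\cdot\{g(Y+\sqrt{\beta_i}\,\xi_j)-g(Y-\sqrt{\beta_i}\,\xi_j)\}}{2\sigma^2\sqrt{\beta_i}}.
\]
These numbers are nonnegative under Assumption~\ref{as:pls}.
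\item Set $M=1+\big\lfloor\lambda\sum_{i=0}^{i_*}\widehat d_i/R_i\big\rfloor$.
\item Compute $\cv_\alpha$ with $M$ fresh, independent sets of antithetic variables. Let $\cv_\alpha^\ad$ be the average.
\end{enumerate}

Given $Y$, the number $M$ is independent of the fresh draws. Hence $\E[\cv_\alpha^\ad\mid Y]=\E[\cv_\alpha\mid Y]$, and the reducible variance of the new estimator is
\begin{equation}\label{eq:rvad}
\RV_\alpha^\ad=\E\big[\Var(\cv_\alpha\mid Y)\,\E[M^{-1}\mid Y]\big]\le\RV_\alpha .
\end{equation}

\subsection{Variance reduction with adaptive repetitions}

Put $\overline{\df}_\alpha=\sup\{\df_\beta:0<\beta\le16\alpha^{3/4}\}$ and
\[
\eta_\alpha=\E\Var\big(\|Y-g(X_\alpha)\|^2\mid Y\big)+\E\Big[\big(\om\cdot\{g(Y+4\sqrt\alpha\,\om)-g(Y-4\sqrt\alpha\,\om)\}\big)^2\Big].
\]
By Lemma~\ref{lem:cont} and H\"older's inequality, $\overline{\df}_\alpha\to\df$ and $\eta_\alpha\to0$.

\begin{theorem}[Bounded variance without smoothness]\label{thm:ad}
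Let Assumptions~\ref{as:mom} and~\ref{as:pls} hold, with $\alpha<1$ and $16\alpha^{3/4}\le\alpha_0$. There is a universal constant $C$ such that
\[
\RV_\alpha^\ad\le\frac{C}{K-1}\Big\{\frac{\sigma^4\,\overline{\df}_\alpha}{\lambda}+\eta_\alpha\Big\},
\qquad
\E[\text{number of fits}]\le K(1+2\lambda\overline{\df}_\alpha)+16(i_*+1).
\]
In particular, $\limsup_{\alpha\to0}\RV_\alpha^\ad\le C\sigma^4\df/\{\lambda(K-1)\}$, at an expected cost of $O(\log\log(1/\alpha))$ fits.
\end{theorem}

The proof is in Appendix~\ref{app:ad}. The choice of scales can be explained as follows. A probe of length $R\sqrt\alpha$ misses a jump at distance $\sqrt\alpha$ with probability about $1/R$. If scale $R_i$ sees the jump and scale $R_{i+1}$ does not, then $M$ is too small by a factor of order at most $R_i^3$. With eight probes, this happens with probability of order at most $R_{i+1}^{-8}=R_i^{-4}$, so the losses are summable. The S-inequality lets us apply this reasoning to arbitrary symmetric convex level sets, with no description of the jumps.

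\subsection{Optimality of the number of fits}

Take $\theta=0$ and $\sigma=1$, and put $\ell=\lfloor\log_2\log_2(1/\alpha)\rfloor$. Let $\mathcal G_{n,\alpha}$ consist of the functions that satisfy Assumption~\ref{as:pls}, Assumption~\ref{as:mom} with $\alpha_0=1$, and the bounds $\overline{\df}_\alpha\le2$ and $\eta_\alpha\le1$. For small $\alpha$, Theorem~\ref{thm:ad} with $K=2$ and $\lambda=1$ gives $\RV^\ad_\alpha\le3C$ on this class, with at most $16\ell$ expected fits.

A \emph{black-box procedure} observes $Y$, evaluates $g$ at points chosen sequentially and possibly at random, and returns a number $\widehat E$. We do not require it to be conditionally unbiased.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal $\alpha_1>0$ such that the following holds for $\alpha\le\alpha_1$ and $n\ge\ell$. If a black-box procedure uses at most $\ell/432$ expected fits for every $g\in\mathcal G_{n,\alpha}$, then
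\[
\sup_{g\in\mathcal G_{n,\alpha}}\E\big[(\widehat E-\E[\cv_\alpha\mid Y])^2\big]\ge2^{\frac12\sqrt{\log_2(1/\alpha)}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. If $\widehat E$ has the same conditional mean as $\cv_\alpha$, the expectation on the left is its reducible variance. Thus order $\log\log(1/\alpha)$ fits are necessary and sufficient for a uniformly bounded reducible variance on $\mathcal G_{n,\alpha}$.

\section{Generalization to selection rules with convex cells}\label{sec:cells}

Greedy and two-stage procedures usually violate Assumption~\ref{as:pls}. Many of them have another kind of convexity.

\begin{assumption}[Convex cells]\label{as:cells}
The space $\R^n$ is partitioned into finitely many convex Borel cells. On each cell, $g$ agrees with a Lipschitz map defined on $\R^n$. A fit at $y$ also returns a label identifying the cell of $y$.
\end{assumption}

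This holds for hard thresholding of a linear estimator, least squares refitting after the lasso \cite{lsst}, and forward stepwise regression \cite{ttlt}. The label lists the selected variables and their signs, in order of entry for stepwise regression. No description of the cells is needed.

Keep the scales \eqref{eq:scales} and the vectors $\xi_j$. Let $\mathcal A_i$ be the event that one of the sixteen points $Y\pm\sqrt\alpha R_i\xi_j$ has a different label from $Y$. By convexity, $\mathcal A_0\supseteq\mathcal A_1\supseteq\cdots$, so the pilot can stop at the first scale where all labels agree. Define $\cv_\alpha^\ad$ as before, with
\[
M=1+\Big\lfloor\frac{\lambda}{\sqrt\alpha}\sum_{i=0}^{i_*}R_i^{-2}\,\one_{\mathcal A_i}\Big\rfloor .
\]

\begin{theorem}[Reducible variance after selection]\label{thm:cells}
Under Assumption~\ref{as:cells}, there is a constant $C_g$, depending only on $g$, its cells, $\theta$ and $\sigma$, such that
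\[
\limsup_{\alpha\to0}\sqrt{\RV_\alpha^\ad}\le\sqrt{V_0(g)}+\sqrt{C_g/\lambda},
\qquad
\limsup_{\alpha\to0}\E[\text{number of fits}]\le K(1+C_g\lambda)+17 .
\]
Here $V_0(g)$ is computed from the Jacobian of $g$, which exists almost everywhere.
\end{theorem}

The proof is in Appendix~\ref{app:cells}. For these discontinuous rules, the value in \eqref{eq:V0} can therefore be approached as closely as desired, at a cost that stays bounded as $\alpha\to0$.

\section{Concluding remarks}\label{sec:end}

For a fixed number of folds, a square-integrable weak derivative is exactly what keeps the reducible variance bounded. Once the data may choose the number of repetitions, two broad classes of discontinuous estimators have the same guarantee. Three limitations remain.

\begin{enumerate}
\item[(1)] Like the control variate of \cite{clp}, our method leaves the irreducible variance unchanged. Under Assumptions~\ref{as:bv} and~\ref{as:pls}, $Dg$ is symmetric, so $\Delta$ is parallel to $\nu$. If $\Haus(J)>0$, Theorems~\ref{thm:jump} and~\ref{thm:ad} give $\mathrm{MSE}(\cv_\alpha)/\mathrm{MSE}(\cv^\ad_\alpha)\to(1+2/K)\sqrt\kappa$, which is $2\sqrt2$ for $K=2$. Both MSEs still diverge as $\alpha\to0$.
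\item[(2)] Theorem~\ref{thm:lower} needs $n\ge\ell$. It does not exclude a smaller order of cost for fixed $n$, with constants depending on $n$.
\item[(3)] We have not optimized the constants in the pilot or studied its numerical performance.
\end{enumerate}

\begin{thebibliography}{99}
\small
\bibitem{afp} L. Ambrosio, N. Fusco and D. Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
\bibitem{bz} P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49, 2021.
\bibitem{bog} V. I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.
\bibitem{bbm} J. Bourgain, H. Brezis and P. Mironescu. Another look at Sobolev spaces. In \emph{Optimal Control and Partial Differential Equations}, IOS Press, 2001.
\bibitem{bdm} M. Broadie, Y. Du and C. C. Moallemi. Efficient risk estimation via nested sequential simulation. \emph{Management Sci.} 57, 2011.
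\bibitem{korn} K. Carrapatoso, J. Dolbeault, F. H\'erau, S. Mischler and C. Mouhot. Weighted Korn and Poincar\'e--Korn inequalities in the Euclidean space and associated operators. arXiv:2012.06347.
\bibitem{clp} S. Chattopadhyay, S. Liu and S. Panigrahi. On the optimality of antithetic randomization for cross-validation. arXiv:2608.08089, 2026.
\bibitem{gh} M. B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA J. Uncertain. Quantif.} 7, 2019.
\bibitem{hs} N. R. Hansen and A. Sokol. Degrees of freedom for nonlinear least squares estimation. Preprint, 2014.
\bibitem{lo} R. Lata{\l}a and K. Oleszkiewicz. Gaussian measures of dilatations of convex symmetric sets. \emph{Ann. Probab.} 27, 1922--1938, 1999.
\bibitem{lsst} J. D. Lee, D. L. Sun, Y. Sun and J. E. Taylor. Exact post-selection inference, with application to the lasso. \emph{Ann. Statist.} 44, 2016.
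\bibitem{lps} S. Liu, S. Panigrahi and J. A. Soloff. Cross-validation with antithetic Gaussian randomization. \emph{J. R. Stat. Soc. B}, 2026. arXiv:2412.14423.
\bibitem{mengesha} T. Mengesha. Nonlocal Korn-type characterization of Sobolev vector fields. \emph{Commun. Contemp. Math.} 14, 2012.
\bibitem{mh} F. R. Mikkelsen and N. R. Hansen. Degrees of freedom for piecewise Lipschitz estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 54, 2018.
\bibitem{neyman} J. Neyman. On the two different aspects of the representative method. \emph{J. R. Stat. Soc.} 97, 1934.
\bibitem{olt} N. L. Oliveira, J. Lei and R. J. Tibshirani. Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. \emph{Electron. J. Stat.} 18, 5405--5448, 2024.
\bibitem{pol} A. Poliakovsky. Jump detection in Besov spaces via a new BBM formula. Applications to Aviles--Giga type functionals. arXiv:1703.04208.
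\bibitem{rbu} S. Ramani, T. Blu and M. Unser. Monte-Carlo SURE: a black-box optimization of regularization parameters for general denoising algorithms. \emph{IEEE Trans. Image Process.} 17, 2008.
\bibitem{sidak} Z. \v Sid\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 1967.
\bibitem{stein45} C. Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Ann. Math. Statist.} 16, 1945.
\bibitem{stein} C. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1981.
\bibitem{tibs} R. J. Tibshirani. Degrees of freedom and model search. \emph{Statist. Sinica} 25, 2015.
\bibitem{ttlt} R. J. Tibshirani, J. Taylor, R. Lockhart and R. Tibshirani. Exact post-selection inference for sequential regression procedures. \emph{J. Amer. Statist. Assoc.} 111, 2016.
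\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:fixed}}

In all proofs we take $\theta=0$ and $\sigma=1$. The general case follows on replacing $g$ by $y\mapsto\{g(\theta+\sigma y)-\theta\}/\sigma$, which preserves our assumptions and divides $\cv_\alpha$ by $\sigma^2$. We write $\ep=\sqrt\alpha$, $\gamma$ for the standard Gaussian measure, $\varphi$ for its density, and $Z$ for a standard normal scalar. The norm of a function is its $L_2(\gamma)$ norm. For a function $F$ on $[-1,1]$, put
\[
\Lambda(F)=\frac{F(1)+(K-1)F(\rho)}{K}-F(0).
\]
Since the perturbations sum to zero,
\begin{equation}\label{eq:split}
\cv_\alpha=\underbrace{\frac1K\sum_k\|Y-g(X^{(k)})\|^2}_{\mathrm{(I)}}+\underbrace{\frac{2}{K\ep}\sum_k\om^{(k)}\cdot\{g(X^{(k)})-g(Y)\}}_{\mathrm{(II)}}.
\end{equation}
We often use that $W\mapsto(\E\Var(W\mid Y))^{1/2}$ is a seminorm bounded by the $L_2$ norm.

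\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

\emph{Step 1: the main term.} Let $p=\alpha/(1+\alpha)\le1/4$ and $q=1-p$. Put
\[
x_k=\sqrt q\,Y+\sqrt p\,\om^{(k)},\qquad t_k=\sqrt q\,\om^{(k)}-\sqrt p\,Y,\qquad g^\alpha(x)=g(\sqrt{1+\alpha}\,x).
\]
For each $k$, the vectors $x_k$ and $t_k$ are independent and standard normal. Expanding \eqref{eq:cv} gives
\begin{equation}\label{eq:split2}
\cv_\alpha=\|Y\|^2+\frac1K\sum_kL(X^{(k)})+\frac{2}{K\sqrt p}\sum_kt_k\cdot g^\alpha(x_k).
\end{equation}
For a vector field $h\in L_2(\gamma)$, define
\[
Q_\alpha(h)=\E\Var\Big(\frac2{K\sqrt p}\sum_kt_k\cdot h(x_k)\,\Big|\,Y\Big)\le\frac4p\|h\|^2,
\]
and set $V_\alpha=Q_\alpha(g^\alpha)$. The triangle inequality and Lemma~\ref{lem:anti}, applied to the middle term of \eqref{eq:split2}, give $|\RV_\alpha^{1/2}-V_\alpha^{1/2}|^2\le N_\alpha(L)/(K-1)$.

\emph{Step 2: an exact formula.} Write $h=\sum_mh_m$, where the coordinates of $h_m$ have Hermite degree $m$. Let $\tau_m=\int\tr((\nabla h_m)^2)\rd\gamma$ and
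\[
u_m=\frac{\|h_m\|^2+\tau_m}{m+1},\qquad v_m=\frac{m\|h_m\|^2-\tau_m}{m+1}.
\]
Then $u_m+v_m=\|h_m\|^2$, $mu_m-v_m=\tau_m$ and $v_0=0$. We have $v_m\ge0$ because $\tau_m\le\|\nabla h_m\|^2=m\|h_m\|^2$. We have $u_m\ge0$ by the second-order Stein identity \cite{bz},
\[
\int(x\cdot h_m-\nabla\cdot h_m)^2\rd\gamma=\|h_m\|^2+\tau_m .
\]

Suppose first that $h$ is a polynomial. Let $(x,t)$ and $(x',t')$ be built from the same $Y$ and from jointly normal $\om,\om'$ with correlation $r$. The coordinatewise covariances are
\[
a=\Cov(x,x')=q+pr,\quad b=\Cov(t,t')=p+qr,\quad d=\Cov(t,x')=\Cov(t',x)=\sqrt{pq}\,(r-1),
\]
and $ab-d^2=r$. We integrate by parts in $t$ and then in $t'$, and apply Mehler's formula:
\begin{align*}
\E[(t\cdot h(x))(t'\cdot h(x'))]&=b\,\E[h(x)\cdot h(x')]+d^2\,\E\tr(\nabla h(x)\nabla h(x'))\\
&=b\|h_0\|^2+\sum_{m\ge1}\big(ba^m\|h_m\|^2+d^2a^{m-1}\tau_m\big)\\
&=b\|h_0\|^2+\sum_{m\ge1}\big(u_mG_m(r)+v_m\,ra^{m-1}\big),
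\end{align*}
where $G_m(r)=ba^m+md^2a^{m-1}$. The functional $\Lambda$ vanishes on affine functions, and $a=1-\kappa p$ at $r=\rho$. Lemma~\ref{lem:anti} therefore gives
\begin{equation}\label{eq:exact}
Q_\alpha(h)=\frac4p\sum_{m\ge1}\Big\{u_m\Lambda(G_m)+v_m\frac{1-(1-\kappa p)^{m-1}}K\Big\}.
\end{equation}
By truncation and the $L_2$ continuity of $Q_\alpha$, this holds for every $h\in L_2(\gamma)$.

\emph{Step 3: the multipliers.} We claim that
\begin{equation}\label{eq:mult}
\frac{1-q^m}{14K}\le\Lambda(G_m)\le\frac{2(1-q^m)}{K-1},\qquad m\ge1 .
\end{equation}
Take $n=1$ and let $h$ be the normalized Hermite polynomial of degree $m$. Then $u_m=1$ and $v_m=0$, so Lemma~\ref{lem:anti} applies to $G_m(r)=\sum_jc_jr^j$. Direct calculation gives $G_m(1)=1$, $c_0=(m+1)pq^m$ and $c_1=q^{m-1}(q-mp)^2$. Hence
\[
\sum_{j\ge2}c_j=1-q^m+mpq^m-m^2p^2q^{m-1}\le2(1-q^m),
\]
which proves the upper bound.

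For the lower bound, let $B\sim\mathrm{Binomial}(m+1,p)$, so that $\PP(B\text{ odd})=\{1-(1-2p)^{m+1}\}/2$. Then
\[
\sum_{j\ge2,\ j\text{ even}}c_j=\frac{1+G_m(-1)}2-c_0=\PP(B\text{ odd},\,B\ge3)+2mpq(1-2p)^{m-1}.
\]
If $(m-1)p\le1$, we use $1-2p\ge16^{-p}$, valid on $[0,1/4]$. The last term is then at least $3mp/32\ge(1-q^m)/14$. If $(m-1)p>1$, then $\PP(B=3)/\PP(B=1)=m(m-1)p^2/(6q^2)\ge1/6$. The first term is then at least $\PP(B\text{ odd})/7\ge(1-q^m)/14$. This proves \eqref{eq:mult}.

The multiplier of $v_1$ in \eqref{eq:exact} is zero. For $m\ge2$, concavity of $s\mapsto1-(1-s)^{m-1}$ gives
\[
\tfrac12(1-q^m)\le1-q^{m-1}\le1-(1-\kappa p)^{m-1}\le\kappa(1-q^{m-1}).
\]
So the multiplier of $v_m$ also lies between the bounds in \eqref{eq:mult}.

\emph{Step 4: conclusion.} Take $h=g^\alpha$. By Mehler's formula, $N_\alpha(g)=\sum_m(1-q^m)(u_m+v_m)$. If $h_1(x)=Tx$, then $u_1$ and $v_1$ are the squared Frobenius norms of the symmetric and skew-symmetric parts of $T$. Subtracting a skew-symmetric map changes only $v_1$ and can make it zero. Thus $N_\alpha^\circ(g)=N_\alpha(g)-pv_1$, and the bounds on $V_\alpha$ follow from \eqref{eq:exact} and Step 3. Finally, Lemma~\ref{lem:cont} gives $v_1\le\|g^\alpha\|^2=O(1)$, $N_\alpha(g)\to0$ and $N_\alpha(L)\to0$. \qed

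\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

Let $\mathcal W$ be the space of $h\in L_2(\gamma)$ with a weak Jacobian in $L_2(\gamma)$, with its usual norm. We use these standard facts \cite[Section 1.5]{bog}. A function $h$ lies in $\mathcal W$ if and only if $\sum_mm\|h_m\|^2<\infty$. Its Hermite series can then be differentiated term by term in $L_2(\gamma)$. Also, $C_c^\infty$ is dense in $\mathcal W$. By Theorem~\ref{thm:two}, it suffices to find the limit of $Q_\alpha(g^\alpha)$.

Suppose that $g\notin\mathcal W$. Lemma~\ref{lem:cont} gives $g^\alpha\to g$ in $L_2(\gamma)$. By Step 3 above and Fatou's lemma,
\[
\liminf_{\alpha\to0}Q_\alpha(g^\alpha)\ge\frac2{7K}\liminf_{\alpha\to0}\sum_{m\ge2}\frac{1-q^m}p\|(g^\alpha)_m\|^2\ge\frac2{7K}\sum_{m\ge2}m\|g_m\|^2=\infty .
\]

Now fix $h\in\mathcal W$. For fixed $m$,
\[
G_m(r)=r+p\{(1-r)-mr(1-r)+m(1-r)^2\}+O(p^2).
\]
Since $\Lambda(r^2)=1/(K-1)$, the two multipliers in \eqref{eq:exact}, divided by $p$, tend to $2m/(K-1)$ and $(m-1)/(K-1)$. Both are at most $2m/(K-1)$. Hence $Q_\alpha(h)\le8\|\nabla h\|^2$, and dominated convergence gives
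\[
Q_\alpha(h)\to\frac4{K-1}\sum_{m\ge1}\{2mu_m+(m-1)v_m\}=\frac4{K-1}\sum_{m\ge1}\{m\|h_m\|^2+\tau_m\}=V_0(h).
\]

It remains to compare $g^\alpha$ with $g$ when $g\in\mathcal W$. Let $\chi:\R^n\to[0,1]$ be smooth, equal to one on the unit ball and zero outside the ball of radius two. Put $\chi_\alpha(y)=\chi(\alpha^{1/4}y)$ and $S_\alpha h=(\chi_\alpha h)(\sqrt{1+\alpha}\,\cdot)$. On the support of $\chi_\alpha$, the density of $X_\alpha$ is at most $e^{2\sqrt\alpha}\varphi$. The operators $S_\alpha$ are therefore uniformly bounded on $\mathcal W$. They converge to the identity on $C_c^\infty$, so $S_\alpha g\to g$ in $\mathcal W$. By Cauchy--Schwarz and Gaussian tails,
\[
\|g^\alpha-S_\alpha g\|^2\le\E\big[\|g(X_\alpha)\|^2\one\{\|X_\alpha\|>\alpha^{-1/4}\}\big]=o(\alpha).
\]
Consequently,
\[
\big|Q_\alpha(g^\alpha)^{1/2}-Q_\alpha(g)^{1/2}\big|\le2p^{-1/2}\|g^\alpha-S_\alpha g\|+\sqrt8\,\|\nabla(S_\alpha g-g)\|\to0 .
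\]
Thus $Q_\alpha(g^\alpha)\to V_0(g)$. \qed

\medskip
\emph{The example for Remark~\ref{rem:mom}.} Let $n=1$ and $g(y)=e^{y^2/8}/(1+y^2)$. Then $\E g(Y)^4$ and $\E g'(Y)^2$ are finite. For $\alpha<1$, the last term of \eqref{eq:split2} is in $L_2$. Given $Y=y$, the middle term has variance at least
\[
K^{-2}\E[L(X_\alpha)^2\mid Y=y]-\E[L(X_\alpha)\mid Y=y]^2 .
\]
As $|y|\to\infty$, the logarithms of these two terms are asymptotic to $y^2/(2-2\alpha)$ and $y^2/(2-\alpha)$. The first term dominates and is not $\gamma$-integrable. So $\RV_\alpha=\infty$ for every $\alpha\in(0,1)$.

\subsection{Proof of Theorem~\ref{thm:jump}}\label{app:jump}

We use the structure theorem for functions of bounded variation \cite[Lemma 3.76, Theorems 3.77 and 3.78]{afp}. For $|Dg|$-almost every $x\notin J$, the function $z\mapsto g(x+\ep z)$ converges to a constant in $L_{1,\mathrm{loc}}$. For $x\in J$, it converges to $g^-+\Delta\one\{\nu\cdot z>0\}$. The restriction of $Dg$ to $J$ is $\Delta\nu^\top\Haus$.

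Let $\om,\om'$ have correlation $r$, and put
\[
\Gamma_\ep(r)=\ep^{-1}\E\big[\om\cdot\{g(Y+\ep\om)-g(Y)\}\ \om'\cdot\{g(Y+\ep\om')-g(Y)\}\big].
\]
For fixed $z$ and $\Theta\in C_c^\infty$, the definition of $Dg$ gives
\[
\frac1\ep\int z\cdot\{g(y+\ep z)-g(y)\}\,\Theta(y)\rd y=\sum_{i,j}z_iz_j\int\!\!\int_0^1\Theta(x-s\ep z)\rd s\rd D_jg_i(x).
\]
This is an equality of Radon measures of polynomial growth, so it extends to Borel $\Theta$ with Gaussian decay. Apply it with $z=\om$ and $\Theta(y)=\varphi(y)\,\om'\cdot\{g(y+\ep\om')-g(y)\}$. Then
\[
\Gamma_\ep(r)=\sum_{i,j}\int\!\!\int_0^1\E\Big[\om_i\om_j\,\varphi(x-s\ep\om)\,\om'\cdot\{g(x+\ep(\om'-s\om))-g(x-s\ep\om)\}\Big]\rd s\rd D_jg_i(x).
\]
The expected absolute value of the bracket is at most $Ce^{-c\|x\|^2}$, uniformly in $s,\ep\le1$. To see this, split according to whether $\|\om\|\le\|x\|/2$ and use polynomial growth. This bound justifies Fubini's theorem and dominated convergence in $x$.

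For $0<s<1$, each of the vectors $\om'-s\om$ and $-s\om$ has a density. The local $L_1$ limits above are therefore limits in probability at these vectors, and polynomial growth lets us take expectations. Points outside $J$ contribute zero in the limit. On $J$, put $\zeta=\nu\cdot\om$ and $\zeta'=\nu\cdot\om'$, and note that
\[
\zeta\int_0^1\big(\one\{\zeta'>s\zeta\}-\one\{\zeta<0\}\big)\rd s=\frac{|\zeta|+|\zeta'|-|\zeta-\zeta'|}2=:W .
\]
We obtain
\[
\Gamma_\ep(r)\to\Gamma(r):=\int_J\E[(\Delta\cdot\om)(\Delta\cdot\om')W]\,\varphi\rd\Haus .
\]

The tangential components of $(\om,\om')$ are independent of $(\zeta,\zeta')$. The last expectation is thus $\{\|\Delta\|^2-(\Delta\cdot\nu)^2\}F_1(r)+(\Delta\cdot\nu)^2F_2(r)$, where
\[
F_1(r)=r\,\E W=r\sqrt{\frac2\pi}-r\sqrt{\frac{1-r}\pi},\qquad
F_2(r)=\E[\zeta\zeta'W]=2r\sqrt{\frac2\pi}+\frac{1-3r}2\sqrt{\frac{1-r}\pi}.
\]
For $F_2$, we used $\E[\zeta\zeta'|\zeta|]=r\E|Z|^3$ and $\E[\zeta\zeta'|\zeta-\zeta'|]=(3r-1)\sqrt{(1-r)/\pi}$. The latter follows from $4\zeta\zeta'=(\zeta+\zeta')^2-(\zeta-\zeta')^2$ and the independence of the sum and difference. Hence
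\[
\Lambda(F_1)=\frac{\sqrt\kappa}{K\sqrt\pi},\qquad\Lambda(F_2)=\frac{(K+2)\sqrt\kappa-K}{2K\sqrt\pi},\qquad F_1(0)=0,\qquad F_2(0)=\frac1{2\sqrt\pi}.
\]

In \eqref{eq:split}, term (I) is bounded in $L_2$ and does not affect the rescaled limits. Lemma~\ref{lem:anti} gives $\ep\,\E\Var(\mathrm{(II)}\mid Y)=4\Lambda(\Gamma_\ep)$. Also $\ep\,\E[\E[\mathrm{(II)}\mid Y]^2]=4\Gamma_\ep(0)$, while $\E[\mathrm{(II)}]=2\,\df_\alpha=O(1)$. The two limits are therefore $4\Lambda(\Gamma)$ and $4\Gamma(0)$, as claimed. \qed

\section{Proofs for Section~\ref{sec:adapt}}

\subsection{Proof of Theorem~\ref{thm:ad}}\label{app:ad}

\emph{Step 1: a convex envelope.} The function $\Phi(y)=\max_\mu\{y\cdot\mu-\frac12\|\mu\|^2-\pen(\mu)\}$ is finite and convex, and $g(y)$ is a subgradient at $y$. Condition on $Y=y$ until Step 4, and put
\[
\psi(z)=\Phi(y+z)+\Phi(y-z)-2\Phi(y),\qquad D(z)=z\cdot\{g(y+z)-g(y-z)\}.
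\]
The subgradient inequalities at $y$ and $y\pm z$ give
\begin{equation}\label{eq:sand}
0\le\psi(z)\le D(z)\le\psi(2z),\qquad0\le z\cdot\{g(y+z)-g(y)\}\le D(z).
\end{equation}
Let $f(z)=\psi(2\ep z)/\alpha$. This function is even, convex and continuous, and $f(0)=0$. By \eqref{eq:sand}, we have $0\le z\cdot\{g(y+\ep z)-g(y)\}/\ep\le f(z)$. Lemma~\ref{lem:anti} yields
\begin{equation}\label{eq:IIvar}
\Var(\mathrm{(II)}\mid Y=y)\le\frac{4}{K-1}\E f(\om)^2 .
\end{equation}
Also $\widehat d_i=\sum_jD(2\ep R_i\xi_j)/(64\alpha R_i^2)$, and every summand is nonnegative. Hence
\begin{equation}\label{eq:Mlow}
M\ge\frac{\lambda f(R_i\xi_j)}{64R_i^3}\qquad\text{for all }i,j .
\end{equation}

\emph{Step 2: one level set.} The S-inequality \cite[Theorem 1]{lo} says the following. If $A\subset\R^n$ is closed, convex and symmetric, and $\gamma(A)=\PP(|Z|\le t)$, then
\begin{equation}\label{eq:S}
\gamma(A/R)\le\PP(|Z|\le t/R)\qquad\text{for all }R\ge1 .
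\end{equation}
Fix $u>0$ with $\PP(f(\om)>u)>0$. Apply \eqref{eq:S} to $A=\{f\le u\}$, with the corresponding $t\in(0,\infty)$. Let $E_i$ be the event that $R_i\xi_j\in A$ for all eight $j$. These events increase with $i$, and $\PP(E_i)\le(t/R_i)^8$. We split the sample space into three kinds of event and use \eqref{eq:Mlow}.
\begin{itemize}
\item Outside $E_{i_*}$, we have $u/M\le64R_{i_*}^3/\lambda\le512/\lambda$.
\item On $E_{i+1}\setminus E_i$ with $i<i_*$, we have $u/M\le64R_i^3/\lambda$. This event has probability at most $t^8R_i^{-4}$.
\item On $E_0$, we have $u/M\le u$. This event has probability at most $t^8\alpha$.
\end{itemize}
Since $\sum_{i<i_*}R_i^{-1}\le1$, it follows that
\[
u\,\E M^{-1}\le\frac{64}\lambda(8+t^8)+\alpha ut^8 .
\]
The constant $C_0=\sup_{s>0}(8+s^8)\PP(|Z|>s)/\PP(|Z|>s/2)$ is finite. By \eqref{eq:S} with $R=2$,
\[
(8+t^8)\,\PP(f(\om)>u)\le C_0\,\PP(|Z|>t/2)\le C_0\,\PP(f(2\om)>u).
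\]
Combining the last two displays gives
\[
u\,\PP(f(\om)>u)\,\E M^{-1}\le C_0\Big(\frac{64}\lambda+\alpha u\Big)\PP(f(2\om)>u).
\]
This inequality also holds when $\PP(f(\om)>u)=0$.

\emph{Step 3: all level sets.} Multiply by two and integrate over $u>0$:
\begin{equation}\label{eq:key}
\E f(\om)^2\cdot\E M^{-1}\le\frac{128C_0}\lambda\,\E f(2\om)+C_0\,\alpha\,\E f(2\om)^2 .
\end{equation}

\emph{Step 4: averaging over the data.} By \eqref{eq:sand},
\[
0\le f(2\om)\le\frac{D(4\ep\om)}\alpha=\frac4\ep\,\om\cdot\{g(Y+4\ep\om)-g(Y-4\ep\om)\}.
\]
With $Y$ now random, this gives $\E f(2\om)\le32\,\df_{16\alpha}$ and $\alpha\E f(2\om)^2\le16\eta_\alpha$. Lemma~\ref{lem:anti} gives $\E\Var(\mathrm{(I)}\mid Y)\le\eta_\alpha/(K-1)$. Insert
\[
\Var(\cv_\alpha\mid Y)\le2\Var(\mathrm{(I)}\mid Y)+2\Var(\mathrm{(II)}\mid Y)
\]
into \eqref{eq:rvad}. Use $M\ge1$ for the first term, and \eqref{eq:IIvar} and \eqref{eq:key} for the second. This proves the variance bound.

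The number of fits is $KM+16(i_*+1)$. We have $\E\widehat d_i=\df_{\beta_i}$, $\beta_i\le4\alpha^{3/4}$ and $\sum_{i\le i_*}R_i^{-1}\le2$. Hence $\E M\le1+2\lambda\overline{\df}_\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

All estimates below hold for $\ell$ larger than a universal constant.

\emph{Step 1: the functions.} Let $\Pi$ be the projection onto the first $\ell$ coordinates, and put $g_0(y)=\Pi y/\ell$. Let $\mathcal I$ be the set of integers in $[\ell/2,\ell-4]$, so that $|\mathcal I|\ge\ell/3$. For a level $i\in\mathcal I$, put $H=H_i=2^{2^i}$. Then $2^{2^{\ell/2}}\le H\le\alpha^{-1/16}$. Let $b$ be the function of period $T=\ell H^6$ with $b(s)=(H^4-s/\ell)_+$ on $[0,T)$. Define
\[
g(y)=g_0(y)+\ep\,b(\nu\cdot y/\ep-w)\,\nu ,
\]
where $\nu$ is a unit vector in the range of $\Pi$ and $w\in[0,T)$. We draw $i$ uniformly from $\mathcal I$, and then $\nu$ and $w$ uniformly and independently.

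These functions and $g_0$ belong to $\mathcal G_{n,\alpha}$. Indeed, the map $s\mapsto s/\ell+\ep b(s/\ep-w)$ is nondecreasing. So $g$ is a subgradient selection of a finite convex function $\Phi$. Assumption~\ref{as:pls} then holds with $\pen=\Phi^*-\frac12\|\cdot\|^2$, where $\Phi^*$ is the convex conjugate. Next, $\|g-g_0\|\le\ep H^4\le\alpha^{1/4}$ pointwise. This gives Assumption~\ref{as:mom} and $\df_\beta\le1+\alpha^{1/4}$. Finally, $g$ takes values in the range of $\Pi$, and $\|g(y)-g(y')\|\le\|\Pi(y-y')\|+\alpha^{1/4}$. Hence $\eta_\alpha=O(\ell^2\sqrt\alpha)\le1$. The same arguments apply to $g_0$.

\emph{Step 2: levels that are poorly probed.} Run the procedure on $g_0$, and write its evaluation points as $Y+\ep z_1,\dots,Y+\ep z_N$. By Markov's inequality, the event
\[
\{N\le\ell/108,\ \|\Pi Y\|^2\le4\ell\}
\]
has probability at least $1/2$. Fix $Y$ and the procedure's randomness in this event. The $z_j$ are now fixed, and the law of $(i,\nu,w)$ is unchanged.

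Put $s_j=\|\Pi z_j\|$ and $c_j=\log_2(2\max\{1,s_j\})$. Call $j$ \emph{short} at level $i$ if $s_j<H_i^8$, and \emph{long} otherwise. If $j$ is short at level $i$, then $c_j\le9\cdot2^i$. Summing a geometric series for each $j$ gives
\[
\sum_{i\in\mathcal I}2^{-i}\sum_{j\text{ short at }i}c_j\le18N\le|\mathcal I|/2 .
\]
So at least half of the levels satisfy
\begin{equation}\label{eq:good}
\prod_{j\text{ short}}2\max\{1,s_j\}\le H .
\end{equation}
Fix such a level.

\emph{Step 3: a nearby jump is missed.} The variable $U=(w-\nu\cdot Y/\ep)\bmod T$ is uniform and independent of $\nu$. Condition on a value $U\in(1,2]$; this range has probability $1/T$. The $j$th answers for $g$ and $g_0$ agree if $b(\nu\cdot z_j-U)=0$.

For short $j$, it suffices that $|\nu\cdot z_j|\le1$, since $b$ vanishes on $[-3,0)$. Write $\nu=a/\|a\|$, with $a$ standard normal in the range of $\Pi$. As $N<\ell$, this range contains a unit vector $e$ orthogonal to every $z_j$. The event $|a\cdot e|\ge1$ forces $\|a\|\ge1$, has probability above $0.3$, and is independent of all the $a\cdot z_j$. \v Sid\'ak's inequality \cite{sidak} states that $\PP(|W_j|\le1\ \forall j)\ge\prod_j\PP(|W_j|\le1)$ for every centered Gaussian vector $W$. Together with \eqref{eq:good}, it gives
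\[
\PP(|\nu\cdot z_j|\le1\text{ for all short }j)\ge0.3\prod_{j\text{ short}}\frac1{2\max\{1,s_j\}}\ge\frac{0.3}H .
\]

For long $j$, the variable $\nu\cdot z_j$ has a unimodal density bounded by $\sqrt\ell/s_j\le\sqrt\ell H^{-8}$. Its density modulo $T$ is therefore at most $1/T+2\sqrt\ell H^{-8}$. In each period, $b$ is nonzero on an interval of length $\ell H^4$. Hence
\[
\PP\big(b(\nu\cdot z_j-U)\ne0\big)\le H^{-2}+2\ell^{3/2}H^{-4}\le2H^{-2}.
\]
By a union bound, all answers agree with probability at least $0.3/H-2\ell/H^2\ge1/(4H)$. In that case, by induction on $j$, the procedure makes the same evaluations on $g$ as on $g_0$ and returns the same $\widehat E$.

\emph{Step 4: the targets differ.} By \eqref{eq:split}, the conditional mean of $\cv_\alpha$ is
\[
m_g=\E[\|Y-g(X_\alpha)\|^2\mid Y]+2\ep^{-1}\E[\om\cdot g(X_\alpha)\mid Y].
\]
On passing from $g_0$ to $g$, the first term changes by at most $1+2(|\nu\cdot Y|+1)\le3+4\sqrt\ell$. The function $b$ has upward jumps of size $H^4$, one of them at zero, and slope at least $-1/\ell$ elsewhere. So the second term changes by
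\[
2\,\E[Zb(Z-U)]=2\int\varphi(s+U)\rd b(s)\ge2H^4\varphi(2)-2/\ell .
\]
Since $2\varphi(2)>0.107$, we get $m_g-m_{g_0}\ge H^4/10$. Whenever the outputs agree, it follows that $(\widehat E-m_g)^2+(\widehat E-m_{g_0})^2\ge H^8/200$.

Now average over $(i,\nu,w)$, the data and the procedure's randomness. Twice the supremum in the theorem is at least
\[
\frac12\cdot\frac12\cdot\min_{i\in\mathcal I}\Big\{\frac1{\ell H_i^6}\cdot\frac1{4H_i}\cdot\frac{H_i^8}{200}\Big\}\ge\frac{2^{2^{\ell/2}}}{3200\,\ell}.
\]
As $2^{\ell/2}\ge\sqrt{\log_2(1/\alpha)/2}$, the theorem follows for small $\alpha$. \qed

\section{Proof of Theorem~\ref{thm:cells}}\label{app:cells}

Constants $C$ may depend on $g$, its cells and $n$. If there is only one cell, Theorem~\ref{thm:limit} gives the result. Otherwise, let $\ep\delta$ be the distance from $Y$ to the boundary of its cell. We first show that
\begin{equation}\label{eq:tube}
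\E\big[(1+\|Y\|)^2\one\{\ep\delta\le s\}\big]\le Cs,\qquad s>0 .
\end{equation}
If a point $y$ of a convex cell is within $s$ of its boundary, then one of the points $y\pm2\sqrt n\,se_k$, $k\le n$, lies outside the cell. Otherwise the cell would contain the ball of radius $2s$ about $y$. A line parallel to $e_k$ meets the cell in an interval, so the points on it that leave the cell under this shift have total length at most $4\sqrt n\,s$. Fubini's theorem and a sum over $k$ and the cells give \eqref{eq:tube}.

\emph{Cost.} The event $\mathcal A_i$ requires $\delta\le R_i\|\xi_j\|$ for some $j$. By \eqref{eq:tube}, $\PP(\mathcal A_i)\le C\ep R_i$, and hence $\E M\le1+C\lambda$. The expected number of pilot fits, including the one at $Y$, is $17+16\sum_{i<i_*}\PP(\mathcal A_i)=17+o(1)$.

\emph{Variance.} A supporting hyperplane at the nearest boundary point shows that the cell of $Y$ lies in $\{x:v\cdot(x-Y)\le\ep\delta\}$ for some unit vector $v$. Outside $\mathcal A_i$, we must therefore have $|v\cdot\xi_j|\le\delta/R_i$ for all $j$. So $\PP(\mathcal A_i^c\mid Y)\le(\delta/R_i)^8$. Splitting into the events $\mathcal A_{i_*}$, $\mathcal A_i\setminus\mathcal A_{i+1}$ and $\mathcal A_0^c$ gives
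\begin{equation}\label{eq:invM}
\E[M^{-1}\mid Y]\le\frac\ep\lambda\Big(4+\sum_{i<i_*}R_i^2\,\delta^8R_i^{-4}\Big)+\alpha\delta^8\le\Big(\frac\ep\lambda+\alpha\Big)(4+\delta^8).
\end{equation}

Let $g_Y$ be the Lipschitz map attached to the cell of $Y$. Write $\mathrm{(II)}=W_1+W_2$, where $W_1$ is (II) with $g_Y$ in place of $g$. By Rademacher's theorem and dominated convergence, $W_1\to\frac2K\sum_k\om^{(k)}\cdot\nabla g(Y)\om^{(k)}$ in $L_2$. The centered form $\om\cdot A\om-\tr A$ has Hermite degree two and variance $\|A\|_F^2+\tr(A^2)$. Lemma~\ref{lem:anti} thus gives $\E\Var(W_1\mid Y)\to V_0(g)$. By Lemma~\ref{lem:cont}, $\E\Var(\mathrm{(I)}\mid Y)\to0$.

The difference $(g-g_Y)(Y+\ep\om)$ vanishes when $\|\om\|<\delta$, and its norm is at most $C(1+\|Y\|+\|\om\|)$. Hence $\E[W_2^2\mid Y]\le C\alpha^{-1}(1+\|Y\|)^2e^{-\delta^2/4}$. Integrating \eqref{eq:tube} gives $\E[(1+\|Y\|)^2e^{-\delta^2/8}]\le C\ep$. With \eqref{eq:invM}, we obtain
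\[
\E\big[\Var(W_2\mid Y)\,\E[M^{-1}\mid Y]\big]\le\frac C\alpha\Big(\frac\ep\lambda+\alpha\Big)\ep=\frac C\lambda+C\ep .
\]
The map $W\mapsto(\E[\Var(W\mid Y)\,\E[M^{-1}\mid Y]])^{1/2}$ is a seminorm. Apply its triangle inequality to $\cv_\alpha=\mathrm{(I)}+W_1+W_2$ in \eqref{eq:rvad}, and use $M\ge1$ for the first two terms. \qed

\section{Technical lemmas}

\begin{lemma}[Antithetic averages]\label{lem:anti}
Let $\E\,\phi(Y,\om)^2<\infty$, and put $F(r)=\E[\phi(Y,\om)\phi(Y,\om')]$, where $\om,\om'$ are jointly normal with correlation $r$ and independent of $Y$. Then $F(r)=\sum_{j\ge0}c_jr^j$ with $c_j\ge0$, and
\[
\E\Var\Big(\frac1K\sum_k\phi(Y,\om^{(k)})\,\Big|\,Y\Big)=\Lambda(F)=\frac1K\sum_{j\ge2}(1-\rho^{j-1})c_j .
\]
Moreover,
\[
\frac1K\sum_{j\ge2,\ j\ \mathrm{even}}c_j\le\Lambda(F)\le\frac1{K-1}\sum_{j\ge2}c_j\le\frac{\E\Var(\phi(Y,\om)\mid Y)}{K-1}.
\]
The same holds with $Y$ replaced by a fixed vector.
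\end{lemma}

\begin{proof}
By Mehler's formula, $c_j$ is the expected squared norm of the component of $\phi(Y,\cdot)$ of Hermite degree $j$. The second moment of the average is $\{F(1)+(K-1)F(\rho)\}/K$, and the second moment of its conditional mean is $F(0)$. Since $(K-1)\rho^j=-\rho^{j-1}$, the identity follows. For $j\ge2$, the weight $1-\rho^{j-1}$ lies in $[0,\kappa]$, and it is at least one when $j$ is even.
\end{proof}

\begin{lemma}[Continuity in the noise level]\label{lem:cont}
Let $k\ge1$ and $\E\|f(X_{\alpha_0})\|^k<\infty$. As $\beta\to0$, both $f(X_\beta)$ and $f(\sqrt{1+\beta}\,Y)$ converge to $f(Y)$ in $L_k$.
\end{lemma}

\begin{proof}
For continuous $f$ with compact support, this follows from bounded convergence. Such functions are dense in $L_k$ of the law of $X_{\alpha_0}$. For $0\le\beta\le\alpha_0$, the common density of $X_\beta$ and $\sqrt{1+\beta}\,Y$ is at most $(1+\alpha_0)^{n/2}$ times that of $X_{\alpha_0}$. The approximation error is therefore small uniformly in $\beta$.
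\end{proof}

\end{document}
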